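\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Generic Mutual Ruin in a Heat Equation Game with Separated Control Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players steer one heat equation towards different terminal targets, using bounded controls.
We assume that the potential does not depend on time, that the control regions are a positive
distance apart, and that a visibility condition holds (it does in every convex domain). We prove
that, for generic targets, the Nash equilibrium losses of both players tend to infinity when the
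control bounds grow in a given ratio. For a constant potential, the worst loss over a unit ball
of targets grows at least like a power of the bounds. For arbitrary targets, every weak limit of
the equilibrium states equals the target of one player on that player's region.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\geq1$, be a bounded domain of class $C^2$, let $T>0$, and let
$\omega_1,\omega_2$ be nonempty open subsets of $\Omega$ with
\[
\ell\triangleq\dist(\omega_1,\omega_2)>0 .
\]
Given $a\in L^\infty(\Omega)$ and $y_0\in L^2(\Omega)$, write $y(\cdot;u_1,u_2)$ for the solution of
\begin{equation}\label{heat}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y+a(x)y=\chi_{\omega_1}u_1+\chi_{\omega_2}u_2&\mbox{in}&\Omega\times (0,T),\\
y=0&\mbox{on}&\partial\Omega\times (0,T),\\
y(0)=y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
All data are real. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and the inner
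product of $L^2(\Omega)$, and by $\|\cdot\|_\omega$ the norm of $L^2(\omega)$. Player $i$ has a
target $y_i\in L^2(\Omega)$ and a control bound $M_i>0$. His admissible set and his loss are
\begin{gather*}
\mathcal U_i\triangleq\{u\in L^\infty(0,T;L^2(\Omega)):\|u(t)\|\leq M_i\ \mbox{a.e.}\},\\
J_i(u_1,u_2)\triangleq\|y(T;u_1,u_2)-y_i\|.
\end{gather*}
A pair $(u_1^*,u_2^*)\in\mathcal U_1\times\mathcal U_2$ is a Nash equilibrium if $u_1^*$ minimizes
$J_1(\cdot,u_2^*)$ on $\mathcal U_1$ and $u_2^*$ minimizes $J_2(u_1^*,\cdot)$ on $\mathcal U_2$.

This game is due to Wang, Yang and Yu \cite{WYY}, who also allow $a$ to depend on time and the
regions to touch. They proved that an equilibrium exists, and that in each equilibrium at least
one control is bang-bang. All equilibria have the same terminal state $y^*$ (Lemma~\ref{L-var}), so
the equilibrium losses $J_i^*\triangleq\|y^*-y_i\|$ are well defined. Our problem is:

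\medskip
{\bf(P)}\; What happens to $y^*$, $J_1^*$ and $J_2^*$ when both players become strong?
\medskip

By approximate controllability, a player acting alone could make his loss tend to zero. If both
do nothing, the terminal state is $\bar y\triangleq y(T;0,0)$ and the losses do not depend on the
bounds. One might therefore expect two strong players to reach a compromise between $y_1$ and $y_2$.
Our first result says that, as a rule, both are ruined instead. It uses a visibility condition,
which always holds when $\Omega$ is convex:

\medskip
{\bf(H)}\; $\ell$ is the infimum of the lengths of the segments that lie in $\Omega$ and join a point
of $\omega_1$ to a point of $\omega_2$.

\begin{Theorem}\label{T1}
Assume {\bf(H)} and let $\mu>0$. There is a dense $G_\delta$ set $\mathcal G_\mu\subset L^2(\Omega)$
such that, whenever $y_1-y_2\in\mathcal G_\mu$ and $y_0\in L^2(\Omega)$,
\[
J_1^*\to\infty\quad\mbox{and}\quad J_2^*\to\infty\qquad
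\mbox{as}\quad M_1,M_2\to\infty,\quad M_1/M_2\to\mu .
\]
\end{Theorem}

In particular the price of anarchy $(J_1^*+J_2^*)/\min(J_1+J_2)$ tends to infinity. For this notion
in differential games we refer to Ba\c{s}ar and Zhu \cite{BZ}. Work on Nash equilibria for parabolic
equations has mostly concerned existence, uniqueness, computation and hierarchical controllability,
with fixed control costs (see \cite{RGP}, \cite{DL} and \cite{Ramos}). We know of no earlier study
of {\bf(P)}. The divergence has no analogue for a finite dimensional system that each player can
control, since there the argument of Lemma~\ref{L-var} bounds $y^*$ uniformly in $M_1,M_2$.

Our second result measures the damage in the worst case.

\begin{Theorem}\label{T2}
Assume {\bf(H)} and let $a$ be constant. There is $\theta>0$ with the following property. For each
$\mu>0$ there are $C,M_0>0$ such that, if $M\geq M_0$ and $(M_1,M_2)=(\mu M,M)$, then
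\[
M^\theta\leq\sup\,\min\{J_1^*,J_2^*\}\leq\sup\,\max\{J_1^*,J_2^*\}\leq CM^{1/2}.
\]
The suprema are taken over all targets with $\|y_1-\bar y\|\leq1$ and $\|y_2-\bar y\|\leq1$.
\end{Theorem}

For these targets each player would lose at most $1$ if both stayed idle. The targets that give
the lower bound depend on $M$, and we do not determine the best $\theta$.

The third result covers all targets, including those outside $\mathcal G_\mu$, and does not need
{\bf(H)}.

\begin{Theorem}\label{T3}
Let $y_0,y_1,y_2\in L^2(\Omega)$. Suppose that $y^*\to y_\infty$ weakly in $L^2(\Omega)$ along a
sequence of bounds with $M_1+M_2\to\infty$. Then
\[
y_\infty=y_1\ \mbox{a.e. in}\ \omega_1\qquad\mbox{or}\qquad y_\infty=y_2\ \mbox{a.e. in}\ \omega_2 .
\]
\end{Theorem}

Theorems~\ref{T1} and \ref{T2} come from a gap between two exponents. For large bounds, the
equilibrium writes $y_1-y_2=p_1-p_2$, with $p_i=y_i-y^*$, so as to make the heat flow of $p_i$
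small on $\omega_i$. Consider a wave packet of frequency $K$ midway between the regions. It can be
split so that both flows have size about $e^{-\ell K/2}$ (Lemma~\ref{L-split}). If the two pieces
must stay bounded, one cannot do better than about $e^{-\pi\ell K/8}$ (Lemma~\ref{L-beam}). Since
$\pi<4$, the equilibrium prefers very large pieces, and their norms are the losses.

The tools are classical: Kannai's formula \cite{Kannai} combined with finite propagation speed as in
\cite{CGT}, Gaussian beams \cite{Ralston}, and theorems of Phragm\'en--Lindel\"of type. Passing
between heat and wave equations is a familiar device in control theory (see \cite{Miller} and
\cite{EZ}). Lemma~\ref{L-split} is a dual form of the holomorphy of reachable states, for which see
\cite{DE}, \cite{HO} and \cite{SW}. The closest relative of Theorem~\ref{T3} that we know is the
result of Micu and Zuazua \cite{MZ} on the irregularity of the adjoint data of minimal $L^2$ null
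controls in one dimension.

Sections 2, 3 and 4 prove Theorems~\ref{T1}, \ref{T2} and \ref{T3}, in this order.

\section{Divergence of the losses}

We fix some notation, prove five lemmas, and then prove Theorem~\ref{T1}. Let
$a_0=\operatorname{ess\,inf}a$ and $b=a-a_0$. The operator $A=-\Delta+b$, with domain
$H^2(\Omega)\cap H^1_0(\Omega)$, is positive and self-adjoint. For $p\in L^2(\Omega)$ put
\[
\varphi_p(s)=e^{-sA}p,\qquad\Phi_p(r)=\cos(r\sqrt A)p,\qquad
h_i(p)=\int_0^Te^{-a_0s}\|\varphi_p(s)\|_{\omega_i}\dd s .
\]
Below, $\omega$ is any nonempty open subset of $\Omega$. The arrival time of the wave $\Phi_p$ in
$\omega$ is
\[
\delta_\omega(p)=\sup\{r\geq0:\Phi_p=0\ \mbox{in}\ \omega\times[0,r)\}\in[0,\infty].
\]
Each set $\{p:\delta_\omega(p)\geq\beta\}$ is a closed subspace of $L^2(\Omega)$.

Let $k_s(r)=(4\pi s)^{-1/2}e^{-r^2/4s}$. The spectral theorem gives
\begin{equation}\label{kannai}
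\cosh(c\sqrt A)e^{-sA}=\int_{\mathbb R}k_s(r+\ii c)\cos(r\sqrt A)\dd r,\qquad c\geq0,\ \re s>0 .
\end{equation}
Waves travel with speed at most one. For $s>0$ we have $|k_s(r+\ii c)|=e^{c^2/4s}k_s(r)$ and
$\int_{|r|\geq R}k_s\leq e^{-R^2/4s}$. Hence
\begin{equation}\label{gauss}
\|\chi_E\cosh(c\sqrt A)e^{-sA}\chi_{E'}\|\leq e^{(c^2-R^2)/4s}
\qquad\mbox{if}\ \dist(E,E')\geq R .
\end{equation}
We also use unique continuation at one time (see \cite{Lin} and \cite{PWZ}):
\begin{equation}\label{uc}
\|\varphi_p(s)\|_\omega>0\qquad\mbox{for all}\ p\neq0\ \mbox{and}\ s>0 .
\end{equation}
In particular $h_1$ and $h_2$ are continuous norms on $L^2(\Omega)$.

A \emph{splitting} of $\psi\in L^2(\Omega)$ is a pair $(p_1,p_2)\in(L^2(\Omega))^2$ with
$p_1-p_2=\psi$. It is \emph{optimal} for weights $m_1,m_2\geq0$ if it minimizes
$m_1h_1(p_1)+m_2h_2(p_2)$ among the splittings of $\psi$. The first lemma reduces the game to one
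minimization. A reduction of this kind for quadratic control costs is in \cite{Ramos}.

\begin{Lemma}\label{L-var}
The terminal state $y^*$ of any Nash equilibrium is the unique minimizer on $L^2(\Omega)$ of
\[
\Psi(y)=\tfrac12\|y-\bar y\|^2+M_1h_1(y_1-y)+M_2h_2(y_2-y).
\]
Suppose that, along a sequence, $M_1+M_2\to\infty$, $M_i/(M_1+M_2)\to m_i$ and $y^*\to y_\infty$
weakly. Then $(y_1-y_\infty,y_2-y_\infty)$ is an optimal splitting of $y_1-y_2$ for $m_1,m_2$.
\end{Lemma}

\begin{proof}
We have $y(T;u_1,u_2)=\bar y+L_1u_1+L_2u_2$, where
\[
L_iu=\int_0^Te^{-a_0s}e^{-sA}\chi_{\omega_i}u(T-s)\dd s,\qquad
\max_{u\in\mathcal U_i}\langle L_iu,p\rangle=M_ih_i(p).
\]
In the convex set of states available to player $i$ against his opponent's equilibrium control,
$y^*$ is the point nearest to $y_i$. Thus $\langle L_iu_i^*,y_i-y^*\rangle=M_ih_i(y_i-y^*)$. For
every $y$ it follows that
\[
M_ih_i(y_i-y)\geq M_ih_i(y_i-y^*)-\langle L_iu_i^*,y-y^*\rangle .
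\]
Since $L_1u_1^*+L_2u_2^*=y^*-\bar y$, summing gives $\Psi(y)\geq\Psi(y^*)+\frac12\|y-y^*\|^2$. For
the last claim, divide $\sum_iM_ih_i(y_i-y^*)\leq\Psi(y)$ by $M_1+M_2$ and use weak lower
semicontinuity.
\end{proof}

Let $(p_1^0,p_2^0)$ be an optimal splitting for weights $m_1,m_2>0$. By the sum rule for
subdifferentials, there are $z_1,z_2\in L^2(\Omega)$ with
\begin{equation}\label{opt1}
z_1+z_2=0,\qquad B_i(p)\triangleq m_ih_i(p)-\langle z_i,p\rangle\geq0\ \ \mbox{for all}\ p,
\qquad B_i(p_i^0)=0 .
\end{equation}
If $p_i^0\neq0$, then $h_i$ is G\^ateaux differentiable at $p_i^0$, by (\ref{uc}) and dominated
convergence. In that case
\begin{equation}\label{opt2}
z_i=m_i\int_0^Te^{-a_0s}e^{-sA}V_i(s)\dd s,\qquad
V_i(s)\triangleq\frac{\chi_{\omega_i}\varphi_{p_i^0}(s)}{\|\varphi_{p_i^0}(s)\|_{\omega_i}} .
\end{equation}
The denominator may tend to zero as $s\to0$. The next lemma gives its exact exponential order.

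\begin{Lemma}\label{L-rate}
Let $p\neq0$, $\delta=\delta_\omega(p)$ and $\eta>0$. Then $\delta<\infty$, and there is $C>0$ such
that, for $0<s\leq T$,
\begin{gather*}
C^{-1}e^{-(\delta^2+\eta)/4s}\leq\|\varphi_p(s)\|_\omega\leq\|p\|e^{-\delta^2/4s},\\
\|A\varphi_p(s)\|_\omega\leq Ce^{-(\delta^2-\eta)/4s}.
\end{gather*}
\end{Lemma}

\begin{proof}
The upper bounds follow from (\ref{kannai}) with $c=0$ and from its derivative in $s$. Then
(\ref{uc}) gives $\delta<\infty$.

Put $\gamma=\delta^2+\eta$. If the lower bound fails, then by (\ref{uc}) there are $s_k\to0$ with
$\|\varphi_p(s_k)\|_\omega\leq e^{-\gamma/4s_k}$. Let $g\in C_c^\infty(\omega)$ have its support at
distance at least $\rho>0$ from $\Omega\setminus\omega$. For $s_k<s\leq(1+\rho^2/\gamma)s_k$,
(\ref{gauss}) gives
\[
|\langle\varphi_p(s),g\rangle|\leq\|g\|\big(e^{-\gamma/4s_k}+\|p\|e^{-\rho^2/4(s-s_k)}\big)
\leq Ce^{-\gamma/4s}.
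\]
The function $F(\tau)=\int_0^\infty e^{-r^2\tau}\langle\Phi_p(r),g\rangle\dd r$ is bounded and
holomorphic in $\re\tau>1$, and $F(1/4s)=\sqrt{\pi s}\,\langle\varphi_p(s),g\rangle$. So
$|F(\tau)|\leq Ce^{-\gamma\tau}$ on a subset of $(1,\infty)$ of infinite logarithmic measure.

The Ahlfors--Heins theorem (\cite{AH}, \cite[Chapter 7]{Boas}) states the following. If
$F\not\equiv0$ is bounded and holomorphic in this half-plane, there is $\Lambda\geq0$ such that
$|F(\tau)|\leq Ce^{-\Lambda\re\tau}$ throughout it, and $\tau^{-1}\log|F(\tau)|\to-\Lambda$ as
$\tau\to+\infty$ outside a set of finite logarithmic measure. In our case it yields
$|F(\tau)|\leq Ce^{-\gamma\re\tau}$. As $F$ is a Laplace transform in the variable $r^2$, the
Paley--Wiener theorem gives $\langle\Phi_p(r),g\rangle=0$ for $r^2<\gamma$. Since $g$ is arbitrary,
$\delta^2\geq\gamma$, which is false.
\end{proof}

A heat flow that is almost parallel to a given one at each time is close to a constant multiple
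of it.

\begin{Lemma}\label{L-par}
Let $p^0\neq0$, $\gamma\leq\delta_\omega(p^0)^2$ and $\eta>0$. Denote by $\varphi_p^\perp(s)$ the
component of $\varphi_p(s)|_\omega$ orthogonal to $\varphi_{p^0}(s)|_\omega$ in $L^2(\omega)$. There
is $C>0$ such that each $p\in L^2(\Omega)$ admits $\vartheta\in\mathbb R$ with
$|\vartheta|\leq C\|p\|$ and
\[
\int_0^Te^{(\gamma-5\eta)/4s}\|\varphi_{p-\vartheta p^0}(s)\|_\omega\dd s
\leq C\int_0^Te^{\gamma/4s}\|\varphi_p^\perp(s)\|_\omega\dd s .
\]
\end{Lemma}

\begin{proof}
Write $\delta=\delta_\omega(p^0)$ and $\varphi^0=\varphi_{p^0}$. Choose a ball $\omega'\Subset\omega$
with $\delta_{\omega'}(p^0)^2<\delta^2+\eta$. Choose $\zeta\in C_c^\infty(\omega;[0,1])$ equal to $1$
on $\omega'$, and set
\[
Q(s)=\langle\varphi^0,\zeta\varphi^0\rangle,\qquad
\Theta(s)=\langle\varphi_p,\zeta\varphi^0\rangle/Q(s).
\]
Lemma~\ref{L-rate} gives $Q(s)\geq C^{-1}e^{-2(\delta^2+\eta)/4s}$. On $\omega$ we have
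$\varphi_p-\Theta\varphi^0=\varphi_p^\perp-Q^{-1}\langle\varphi_p^\perp,\zeta\varphi^0\rangle\varphi^0$.
Therefore
\begin{equation}\label{par1}
\|\varphi_p-\Theta\varphi^0\|_\omega\leq Ce^{2\eta/4s}\|\varphi_p^\perp\|_\omega .
\end{equation}
Differentiation gives $Q\Theta'=\langle\varphi_p-\Theta\varphi^0,\Xi\rangle$, where
\[
\Xi=(\partial_s-A)(\zeta\varphi^0)
=-2\zeta A\varphi^0+2\nabla\zeta\cdot\nabla\varphi^0+\varphi^0\Delta\zeta .
\]
This function is supported in $\omega$. By Lemma~\ref{L-rate} and Caccioppoli's inequality,
$\|\Xi\|\leq Ce^{-(\delta^2-\eta)/4s}$. Hence
$|\Theta'|\leq Ce^{(\delta^2+5\eta)/4s}\|\varphi_p^\perp\|_\omega$. Take $\vartheta=\Theta(T)$. Since
$\delta^2+5\eta-\gamma>0$,
\[
|\Theta(s)-\vartheta|\leq Ce^{(\delta^2+5\eta-\gamma)/4s}
\int_s^Te^{\gamma/4t}\|\varphi_p^\perp(t)\|_\omega\dd t .
\]
Multiply by $\|\varphi^0(s)\|_\omega\leq Ce^{-\delta^2/4s}$ and add (\ref{par1}). Integration against
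$e^{(\gamma-5\eta)/4s}$ gives the claim.
\end{proof}

The last two lemmas contain the gap described in the introduction.

\begin{Lemma}\label{L-split}
Let $c,\epsilon>0$ and $\alpha_1,\alpha_2\geq0$ satisfy
$\sqrt{c^2+\alpha_1^2}+\sqrt{c^2+\alpha_2^2}\leq\ell$. Put $S=\cosh(c\sqrt A)e^{-\epsilon A}$. Every
finite sum $f$ of eigenfunctions of $A$ has a splitting $(g_1,g_2)$ such that, for $s>0$,
\[
\|\varphi_{g_i}(s)\|_{\omega_i}\leq e^{-\alpha_i^2/4(s+\epsilon)}\|S^{-1}f\|,\qquad
\|g_i\|\leq e^{c^2/4\epsilon}\|S^{-1}f\| .
\]
\end{Lemma}

\begin{proof}
Let $R_i=\sqrt{c^2+\alpha_i^2}$, $E_1=\{x\in\Omega:\dist(x,\omega_1)\geq R_1\}$ and
$E_2=\Omega\setminus E_1$. Then $\dist(E_i,\omega_i)\geq R_i$. Take $g_1=S\chi_{E_1}S^{-1}f$ and
$g_2=-S\chi_{E_2}S^{-1}f$. Apply (\ref{gauss}) at time $s+\epsilon$ with $R=R_i$, and at time
$\epsilon$ with $R=0$.
\end{proof}

For $x_0\in\Omega$, a unit vector $\nu$ and $K\geq1$, define the wave packet
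\[
f_K(x)=K^{d/4}e^{-K|x-x_0|^2/4}\cos\big(K(x-x_0)\cdot\nu\big).
\]
It is unchanged when $\nu$ is replaced by $-\nu$. Let $\Pi_K$ be the spectral projection on
$|\sqrt A-K|\leq K^{3/4}$. If $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $x_0$, then
$\|(A-K^2)(\zeta f_K)\|\leq CK^{3/2}$. It follows that $\|f_K-\Pi_Kf_K\|\leq CK^{-1/4}$. So, as
$K\to\infty$,
\begin{equation}\label{packet}
f_K\to0\ \mbox{weakly},\qquad
\langle\Pi_Kf_K,f_K\rangle=\|\Pi_Kf_K\|^2\to\tfrac12(2\pi)^{d/2}.
\end{equation}

\begin{Lemma}\label{L-beam}
Let $r_0>0$, and suppose that the segment from $x_0$ to $x_0+r_0\nu$ lies in $\Omega$ and ends in
$\omega$. Let $\gamma\in\mathbb R$ and $\lambda>0$ satisfy
\begin{equation}\label{gap}
r_0^2-\gamma<\frac4\pi\lambda r_0 .
\end{equation}
Then there are $C,\kappa>0$ with the following property. If $K\geq1$, $P>0$ and
\[
\|q\|\leq P,\qquad\delta_\omega(q)^2\geq\gamma,\qquad
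\int_0^Te^{\gamma/4s}\|\varphi_q(s)\|_\omega\dd s\leq Pe^{-\lambda K},
\]
then $|\langle q,f_K\rangle|\leq CP\big(e^{-\kappa K}+K^{-1}\|b\|_{L^\infty}\big)$.
\end{Lemma}

\begin{proof}
We may assume that $x_0=0$, $P=1$ and $K$ is large. We extend $\langle\cdot,\cdot\rangle$ bilinearly
to complex functions, and let $\kappa>0$ decrease from line to line. Choose $\rho\in(0,r_0)$ and
$\zeta\in C_c^\infty(\Omega)$ so that $B(r_0\nu,2\rho)\subset\omega$ and $\zeta=1$ within distance
$2\rho$ of the segment. Put $t_0=r_0^2$ and, for small $\eta>0$,
\[
\sigma=\frac{1+\eta}{2\sqrt{t_0-\eta}},\qquad\sigma_1=\sigma+2\eta .
\]
As $\eta\to0$, $\sigma_1\to1/(2r_0)$. By (\ref{gap}), all sufficiently small $\eta$ satisfy
$2\eta<\rho r_0$ and
\begin{equation}\label{gap2}
t_0+2\eta-\gamma<\frac{2\lambda}{\pi\sigma_1}.
\end{equation}

Step 1. A Gaussian beam.

The function
\[
U(r,x)=K^{d/4}\Big(\frac K\pi\Big)^{d/2}\int_{|\xi-\nu|\leq\eta}
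e^{\ii K(x\cdot\xi-r|\xi|)-K|\xi-\nu|^2}\,\frac{\ii\dd\xi}{K|\xi|}
\]
solves $\partial_r^2U=\Delta U$, and $\re\partial_rU(0,\cdot)=f_K+O(e^{-\kappa K})$ uniformly. By
Plancherel's theorem,
\begin{equation}\label{beam1}
\|\partial_r^jU(r)\|\leq C_jK^{j-1}e^{(1+\eta)K|\im r|},\qquad r\in\mathbb C,\ j\geq0 .
\end{equation}
We claim that, if $\eta$ is small, then for $x\in\Omega$ and $0\leq r\leq r_0+\rho$,
\begin{equation}\label{beam2}
|U|+|\nabla U|+|\partial_rU|\leq Ce^{-\kappa K}\qquad\mbox{when}\ |x-r\nu|\geq\rho .
\end{equation}
Let $n=(x-r\nu)/|x-r\nu|$, and integrate first along the chords of the ball $|\xi-\nu|\leq\eta$
parallel to $n$. Replace each chord by the other three sides of the rectangle formed by the points
$\xi+\ii t'n$, with $\xi$ on the chord and $0\leq t'\leq\eta$. On this rectangle the holomorphic
extension of $x\cdot\xi-r|\xi|$ has imaginary part $t'(|x-r\nu|+O(\eta))$, which is at least $2t'^2$
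for small $\eta$. The exponential thus has modulus at most $e^{-K(t'^2+|\xi-\nu|^2)}$. On the three
sides this is at most $e^{-K\eta^2}$, and (\ref{beam2}) follows. We now fix $\eta$.

\medskip
Step 2. Transport of $f_K$ to $\omega$.

Put $W=\zeta U$ and $\mathcal R=e^{-\kappa K}+K^{-1}\|b\|_{L^\infty}$. By (\ref{beam1}) and
(\ref{beam2}), $\|(\partial_r^2+A)W\|\leq C\mathcal R$ for $0\leq r\leq r_0+\rho$. On this interval
\begin{equation}\label{wronski}
\langle\Phi_q,\partial_rW\rangle-\langle\partial_r\Phi_q,W\rangle_{H^{-1},H_0^1}
=\langle q,\partial_rW(0)\rangle+O(\mathcal R),
\end{equation}
because the derivative of the left side is $\langle\Phi_q,(\partial_r^2+A)W\rangle$. Take
$g_0\in C_c^\infty((-2\eta,2\eta);[0,1])$ equal to $1$ near $[-\eta,\eta]$, and set
\[
g(r)=\sqrt K\,e^{-K(r^2-t_0)^2}g_0(r^2-t_0),\qquad r>0 .
\]
Then $C^{-1}\leq\int g\leq C$, and $g$ is supported in $|r-r_0|<\rho$. For such $r$, (\ref{beam2})
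allows us to replace $W$ by $\chi_\omega U$ with an exponentially small error. Multiplying
(\ref{wronski}) by $g$ and integrating by parts, we get
\begin{equation}\label{reduce}
|\langle q,f_K\rangle|\leq C(|I|+\mathcal R),\qquad
I=\int_0^\infty\langle\chi_\omega\Phi_q(r),N(r^2)\rangle\dd r,
\end{equation}
where $N(r^2)=2g(r)\partial_rU(r)+g'(r)U(r)$.

The function $N(t)$ is smooth and supported in $|t-t_0|<2\eta$. It extends holomorphically to the
square of points $t+\ii t'$ with $|t-t_0|\leq\eta$ and $|t'|\leq\eta$. Since
$|\im\sqrt{t+\ii t'}|\leq|t'|/(2\sqrt t)$, (\ref{beam1}) gives, on this square and on the real axis,
\begin{equation}\label{Nbound}
\|N(t+\ii t')\|+\|N''(t+\ii t')\|\leq CK^3e^{K(\sigma|t'|+t'^2-(t-t_0)^2)} .
\end{equation}

Step 3. Smallness at complex times.

Let $\tau_0=1/(4T)$ and, for $\re\tau>0$,
\begin{gather*}
F(\tau)=\int_0^\infty e^{-r^2\tau}\chi_\omega\Phi_q(r)\dd r,\\
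G(\tau)=\int_0^\infty(\tau+t)^{-3/2}e^{\gamma(\tau+t)}F(\tau+t)\dd t .
\end{gather*}
As $\delta_\omega(q)^2\geq\gamma$, we have
\begin{equation}\label{F1}
\|F(\tau)\|\leq Ce^{-\gamma\re\tau},\qquad\|G(\tau)\|\leq C\qquad\mbox{for}\ \re\tau\geq\tau_0 .
\end{equation}
Moreover $F(1/4s)=\sqrt{\pi s}\,\chi_\omega\varphi_q(s)$. So for real $\tau\geq\tau_0$,
\[
\|G(\tau)\|\leq2\sqrt\pi\int_0^Te^{\gamma/4s}\|\varphi_q(s)\|_\omega\dd s\leq Ce^{-\lambda K}.
\]
Apply the two-constants theorem in the two quadrants of $\re\tau>\tau_0$. It gives
\[
\|G(\tau)\|\leq C\exp\Big(-\frac{2\lambda K}\pi\arctan\frac{\re\tau-\tau_0}{|\im\tau|}\Big).
\]
From now on $\tau=K(\varepsilon+\ii v)$, where $v\in\mathbb R$ and $\varepsilon>0$ will be fixed
below, independently of $K$. We have $G'(\tau)=-\tau^{-3/2}e^{\gamma\tau}F(\tau)$. Cauchy's estimate
on a disc of radius $1$ yields
\begin{equation}\label{F2}
\|F(\tau)\|\leq CK^{3/2}\exp\Big(-K\gamma\varepsilon
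-\frac{2\lambda K}\pi\arctan\frac\varepsilon{\sigma_1}\Big)\qquad\mbox{for}\ |v|\leq\sigma_1 .
\end{equation}

Step 4. The estimate of $I$.

Let $\widehat N(\tau)=\int e^{\tau t}N(t)\dd t$. By Fourier inversion,
\[
I=\frac K{2\pi}\int_{\mathbb R}\langle F(\tau),\widehat N(\tau)\rangle\dd v .
\]
For $|v|\leq\sigma_1$ we use (\ref{F2}) and the bound
$\|\widehat N(\tau)\|\leq CK^3e^{K\varepsilon(t_0+2\eta)}$. For $|v|>\sigma_1$, write
$\widehat N(\tau)=\tau^{-2}\int e^{\tau t}N''(t)\dd t$. Replace $[t_0-\eta,t_0+\eta]$ by the other
three sides of the rectangle of height $\eta$ on the side where $vt'\geq0$. By (\ref{Nbound}), on the
new path the integrand has norm at most
\[
CK^3e^{K(\varepsilon t-t'^2-(t-t_0)^2)}\leq CK^3e^{K(\varepsilon(t_0+2\eta)-\eta^2)} .
\]
For these $v$ we use (\ref{F1}), and the factor $\tau^{-2}$ makes the integral converge. Altogether,
\[
|I|\leq CK^6\exp\Big(K\varepsilon(t_0+2\eta-\gamma)
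-K\min\Big\{\eta^2,\ \frac{2\lambda}\pi\arctan\frac\varepsilon{\sigma_1}\Big\}\Big).
\]
By (\ref{gap2}), the exponent is a negative multiple of $K$ when $\varepsilon$ is small. Together
with (\ref{reduce}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $m_1=\mu/(1+\mu)$ and $m_2=1/(1+\mu)$. Let $\mathcal E$ be the set of all $\psi$ that have an
optimal splitting for these weights, and put $\mathcal G_\mu=L^2(\Omega)\setminus\mathcal E$. If
$y_1-y_2\in\mathcal G_\mu$, Lemma~\ref{L-var} shows that $y^*$ is not bounded along any sequence with
$M_1,M_2\to\infty$ and $M_1/M_2\to\mu$. Hence both losses tend to infinity. It remains to prove that
$\mathcal E$ is a meagre $F_\sigma$ set. We do this in four steps.

\medskip
Step 1. We reduce to an interior point.

For $R\in\mathbb N$ and $\beta_1,\beta_2\in(\mathbb Q\cap[0,\infty))\cup\{\infty\}$, let
$\mathcal E(R,\beta_1,\beta_2)$ consist of all $\psi$ that have an optimal splitting with
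\begin{equation}\label{class}
\|p_i\|\leq R,\qquad\delta_{\omega_i}(p_i)\geq\beta_i,\qquad i=1,2 .
\end{equation}
This set is closed. Indeed, if $\psi_n\to\psi$, a subsequence of the splittings $(p_1^n,p_2^n)$
converges weakly, and the limit satisfies (\ref{class}). For every $p$ we may pass to the lower limit
in $\sum_im_ih_i(p_i^n)\leq m_1h_1(p)+m_2h_2(p-\psi_n)$, so the limit is optimal.

Thus $\mathcal E$ is the union of these countably many closed sets. Their boundaries are nowhere
dense, so it suffices to show that each point of $\mathcal E$ lies on one of the boundaries. Suppose
that $\psi_0\in\mathcal E$ lies on none. Fix an optimal splitting $(p_1^0,p_2^0)$ of $\psi_0$ and an
integer $R\geq\max_i\|p_i^0\|$. Put $\delta_i=\delta_{\omega_i}(p_i^0)$. Then $\psi_0$ is an interior
point of $\mathcal E(R,\beta_1,\beta_2)$ whenever $\beta_1\leq\delta_1$ and $\beta_2\leq\delta_2$.

\medskip
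Step 2. We perturb $\psi_0$ by a wave packet.

If $\delta_1+\delta_2<\sqrt2\,\ell$ (Case A), define $c>0$ by
\[
\sqrt{c^2+\delta_1^2/2}+\sqrt{c^2+\delta_2^2/2}=\ell .
\]
Otherwise (Case B), put $c=\ell/4$. The positive solutions $r$ of $r^2-\delta_i^2/2<4cr/\pi$ form an
interval $(0,r_i^*)$, with $r_i^*=\infty$ if $\delta_i=\infty$. If $\delta_i<\infty$, this interval
contains $r=\sqrt{c^2+\delta_i^2/2}$, because
\[
r^2-\delta_i^2/2=c^2\leq cr<4cr/\pi .
\]
So $r_1^*+r_2^*>\ell$ in both cases. By {\bf(H)}, there is a segment in $\Omega$ with endpoints
$x_i\in\omega_i$, and a point $x_0$ on it, such that $r_i\triangleq|x_i-x_0|\in(0,r_i^*)$ for
$i=1,2$. Let $f_K$ be the packet at $x_0$ in the direction of this segment.

If $\delta_i=\infty$, put $\beta_i=\infty$. Choose $\lambda\in(0,c)$, $\eta>0$ and, for the indices
with $\delta_i<\infty$, rational numbers $\beta_i\in[0,\delta_i]$ such that
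\begin{equation}\label{choice}
r_i^2-\big(\beta_i^2/2-5\eta\big)<\frac4\pi\lambda r_i .
\end{equation}
By Step 1, there is $t>0$ such that
$\psi_K\triangleq\psi_0+t\Pi_Kf_K\in\mathcal E(R,\beta_1,\beta_2)$ for all $K\geq1$. Let
$(p_1^K,p_2^K)$ be an optimal splitting of $\psi_K$ satisfying (\ref{class}). In what follows $C$
does not depend on $K$.

\medskip
Step 3. We show that, with $B_i$ as in (\ref{opt1}),
\begin{equation}\label{excess}
B_1(p_1^K)+B_2(p_2^K)\leq Ce^{-2\lambda K}.
\end{equation}

On the splittings of $\psi_K$, the sums $\sum_iB_i(p_i)$ and $\sum_im_ih_i(p_i)$ differ by the
constant $\langle z_1,\psi_K\rangle$. So it is enough to find a splitting $(g_1,g_2)$ of
$t\Pi_Kf_K$ with $B_i(p_i^0+g_i)\leq Ce^{-2\lambda K}$. We take it from Lemma~\ref{L-split}, with
$\epsilon=K^{-3}$.

In Case B, apply that lemma with $\ell/2$ in place of $c$ and with $\alpha_1=\alpha_2=0$. Since
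$2\lambda<\ell/2$, we have $\|S^{-1}\Pi_Kf_K\|\leq Ce^{-2\lambda K}$. The functional $B_i$ is
subadditive, so
\[
B_i(p_i^0+g_i)\leq B_i(g_i)\leq2m_ih_i(g_i)\leq Ce^{-2\lambda K}.
\]

In Case A, both $p_i^0$ are nonzero. Whenever $p_i^0\neq0$, (\ref{opt2}) gives
\begin{equation}\label{Bformula}
B_i(p)=m_i\int_0^Te^{-a_0s}\big(\|\varphi_p(s)\|_{\omega_i}
-\langle V_i(s),\varphi_p(s)\rangle\big)\dd s .
\end{equation}
Apply Lemma~\ref{L-split} with some $c'\in(\lambda,c)$ in place of $c$ and with
$\alpha_i^2=\delta_i^2/2+c^2-c'^2$. Put $Y=\chi_{\omega_i}\varphi_{g_i}(s)$ and
$n=\|\varphi_{p_i^0}(s)\|_{\omega_i}$. As $2\alpha_i^2>\delta_i^2$, Lemmas~\ref{L-split} and
\ref{L-rate} give
\[
\|Y\|\leq Ce^{-\lambda K}e^{-\alpha_i^2/4(s+\epsilon)},\qquad n\geq C^{-1}e^{-\alpha_i^2/2s}.
\]
For $p=p_i^0+g_i$, the bracket in (\ref{Bformula}) is
\[
\|nV_i+Y\|-n-\langle V_i,Y\rangle\leq\min\Big\{\frac{\|Y\|^2}{2n},\ 2\|Y\|\Big\}.
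\]
If $s\geq K^{-3/2}$, then $1/s-1/(s+\epsilon)\leq1$, so $\|Y\|^2/n\leq Ce^{-2\lambda K}$. If
$s<K^{-3/2}$, then $\|Y\|\leq Ce^{-\alpha_i^2K^{3/2}/8}\leq Ce^{-2\lambda K}$. This proves
(\ref{excess}).

\medskip
Step 4. We reach a contradiction.

We claim that $\langle p_i^K,f_K\rangle\to0$ for $i=1,2$. If $\delta_i=\infty$, then $\beta_i=\infty$
and $p_i^K=0$. So let $\delta_i<\infty$. For a unit vector $V$ and a vector $X$ whose component
orthogonal to $V$ is $X^\perp$, one has
\[
\|X^\perp\|^2\leq2\|X\|\big(\|X\|-\langle V,X\rangle\big).
\]
Take $V=V_i(s)$ and $X=\chi_{\omega_i}\varphi_{p_i^K}(s)$. By (\ref{class}) and Lemma~\ref{L-rate},
$\|X\|\leq Re^{-\beta_i^2/4s}$. Now (\ref{Bformula}), (\ref{excess}) and the Cauchy--Schwarz
inequality give
\[
\int_0^Te^{\beta_i^2/8s}\|\varphi_{p_i^K}^\perp(s)\|_{\omega_i}\dd s
\leq CB_i(p_i^K)^{1/2}\leq Ce^{-\lambda K}.
\]
Put $\gamma_i=\beta_i^2/2-5\eta$. By Lemma~\ref{L-par} there are bounded numbers $\vartheta_K$ such
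that $q_K=p_i^K-\vartheta_Kp_i^0$ satisfies
\[
\|q_K\|\leq C,\qquad
\int_0^Te^{\gamma_i/4s}\|\varphi_{q_K}(s)\|_{\omega_i}\dd s\leq Ce^{-\lambda K}.
\]
Also $\delta_{\omega_i}(q_K)^2\geq\beta_i^2\geq\gamma_i$. By (\ref{choice}) and Lemma~\ref{L-beam},
$\langle q_K,f_K\rangle\to0$. Since $f_K\to0$ weakly, the claim follows.

Consequently $\langle\psi_K,f_K\rangle=\langle p_1^K-p_2^K,f_K\rangle\to0$. By (\ref{packet}),
however, this quantity tends to $\frac t2(2\pi)^{d/2}>0$. So no such $\psi_0$ exists, and
$\mathcal E$ is meagre. By Baire's theorem, $\mathcal G_\mu$ is a dense $G_\delta$ set.
\end{proof}

\section{Growth of the worst loss}

\begin{proof}[Proof of Theorem~\ref{T2}]
The inequality $\Psi(y^*)\leq\Psi(\bar y)$ gives $\|y^*-\bar y\|^2\leq CM$. This is the upper bound.

For the lower bound, put $\lambda=2\ell/5$. Since $5\pi<16$, we have $\ell/2<4\lambda/\pi$. By
{\bf(H)}, some segment in $\Omega$ joining $\omega_1$ to $\omega_2$ has half-length
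$r_0<4\lambda/\pi$. Let $f_K$ be the packet at its midpoint, in its direction. Lemma~\ref{L-beam}
applies to both regions with $\gamma=0$. Let $\kappa$ be the smaller of the two exponents that it
provides. This number does not depend on $\mu$.

Given a large $M$, define $K$ by $M=e^{3\ell K}$, and choose the targets
\[
y_1=\bar y+\psi,\qquad y_2=\bar y,\qquad\psi=\Pi_Kf_K/\|\Pi_Kf_K\| .
\]
Apply Lemma~\ref{L-split} to $\psi$ with $c=\ell/2$, $\alpha_1=\alpha_2=0$ and
$\epsilon=\ell/(20K)$. For large $K$,
\[
\|S^{-1}\psi\|\leq\exp\Big(\frac{\ell K}{20}-\frac{\ell K}2+CK^{3/4}\Big)\leq e^{-\lambda K},
\qquad\frac{c^2}{4\epsilon}=\frac{5\ell K}4 .
\]
So $h_i(g_i)\leq Ce^{-\lambda K}$ and $\|g_2\|\leq e^{\ell K}$. The state $y=\bar y-g_2$ satisfies
$y_i-y=g_i$. With $p_i=y_i-y^*$, the inequality $\Psi(y^*)\leq\Psi(y)$ gives
\[
\mu h_1(p_1)+h_2(p_2)\leq\frac{e^{2\ell K}}{2M}+Ce^{-\lambda K}\leq Ce^{-\lambda K}.
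\]
Since $\|p_i\|=J_i^*$ and $|J_1^*-J_2^*|\leq1$, both $p_1$ and $p_2$ satisfy the hypotheses of
Lemma~\ref{L-beam} with $P=C+\min\{J_1^*,J_2^*\}$. As $a$ is constant, $b=0$. Hence
\[
\|\Pi_Kf_K\|=\langle p_1-p_2,f_K\rangle\leq C\big(1+\min\{J_1^*,J_2^*\}\big)e^{-\kappa K}.
\]
The left side has a positive limit by (\ref{packet}), and $e^{\kappa K}=M^{\kappa/(3\ell)}$. The
lower bound follows for large $M$, with $\theta=\kappa/(4\ell)$.
\end{proof}

\section{Limits of bounded equilibria}

\begin{proof}[Proof of Theorem~\ref{T3}]
Along a subsequence, $M_i/(M_1+M_2)\to m_i$. By Lemma~\ref{L-var}, the functions
$p_i^0=y_i-y_\infty$ form an optimal splitting. If $m_2=0$, then $h_1(p_1^0)=0$ and so
$y_\infty=y_1$. The case $m_1=0$ is symmetric. Let $m_1,m_2>0$, and suppose for contradiction that
$\|p_i^0\|_{\omega_i}>0$ for both $i$. With $V_i$ from (\ref{opt2}), set
\[
v_i(s)=m_ie^{-a_0s}V_i(s),\qquad v=v_1+v_2,\qquad w(s)=\int_s^Te^{-(t-s)A}v(t)\dd t .
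\]
Then $-\partial_sw+Aw=v$, $w(T)=0$ and $w(0)=z_1+z_2=0$. Let
\[
O=\{x\in\Omega:\dist(x,\omega_1\cup\omega_2)>\ell/4\}.
\]

Step 1. We extend $\chi_Ow$ to complex times.

The function $s\mapsto\int_{\omega_i}\varphi_{p_i^0}(s)^2\dd x$ is holomorphic in $\re s>0$ and
continuous in $\re s\geq0$. It is positive on $[0,\infty)$, by (\ref{uc}) and our assumption. Hence
$v$ is holomorphic near $(0,T]$. It is also holomorphic and bounded in a half-disc
$\{|s|<3s_0,\ \re s>0\}$ with $0<3s_0<T$.

Put $\mathcal K(t)=\chi_Oe^{-tA}\chi_{\omega_1\cup\omega_2}$. By (\ref{kannai}) and finite
propagation speed, $\|\mathcal K(t)\|\leq Ce^{-1/(C|t|)}$ for $|\arg t|\leq\pi/3$. By Cauchy's
estimates, in the sector $|\arg t|\leq\pi/6$ all derivatives of $\mathcal K$ tend to zero as $t\to0$,
and $\|\mathcal K^{(k)}(t)\|\leq C^{k+1}(k!)^2$.

For $s$ in $D=\{|s|<s_0,\ \re s>0\}$, integrate along the path $[s,2s_0]\cup[2s_0,T]$, on which
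$|\arg(t-s)|\leq\pi/6$. This extends $\chi_Ow$ holomorphically to $D$, with
\[
(\chi_Ow)^{(k)}(s)=(-1)^k\int_s^T\mathcal K^{(k)}(t-s)v(t)\dd t,\qquad
\|(\chi_Ow)^{(k)}(s)\|\leq C^{k+1}(k!)^2 .
\]
The same change of path, made near any point of $(0,T)$, shows that $\chi_Ow$ is real analytic on
$(0,T)$.

\medskip
Step 2. We show that $w$ vanishes on $O\times(0,T)$.

As $s\to0$ in $D$, the derivative $(\chi_Ow)^{(k)}(s)$ tends to
\[
(-1)^k\int_0^T\mathcal K^{(k)}(t)v(t)\dd t
=\lim_{\epsilon\to0^+}\chi_OA^ke^{-\epsilon A}w(0)=0 .
\]
Taylor's formula therefore gives, in $D$,
\[
\|\chi_Ow(s)\|\leq\inf_kC^{k+1}k!\,|s|^k\leq C'e^{-1/(C'|s|)} .
\]
Thus $\tau\mapsto\chi_Ow(1/\tau)$ is holomorphic and $O(e^{-|\tau|/C'})$ in the whole half-plane
$\re\tau>1/s_0$. Such a function is identically zero (see \cite[Section 5.8]{Titchmarsh}). By
analyticity, $\chi_Ow=0$ on $(0,T)$.

\medskip
Step 3. We separate the two players.

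Choose $\zeta\in C^\infty(\mathbb R^d)$ equal to $1$ within distance $\ell/3$ of $\omega_1$, and to
$0$ within distance $\ell/3$ of $\omega_2$. In $\Omega$, its derivatives vanish outside $O$. By
Step 2,
\[
-\partial_s(\zeta w)+A(\zeta w)=v_1,\qquad\zeta w(T)=0 .
\]
Hence $z_1=\zeta w(0)=0$. But (\ref{opt1}) gives $\langle z_1,p_1^0\rangle=m_1h_1(p_1^0)>0$. This
contradiction proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} L. Ahlfors and M. Heins, Questions of regularity connected with the
Phragm\'en--Lindel\"of principle, Ann. of Math. 50 (1949), 341--346.

\bibitem{BZ} T. Ba\c{s}ar and Q. Zhu, Prices of anarchy, information, and cooperation in
differential games, Dyn. Games Appl. 1 (2011), 50--73.

\bibitem{Boas} R. P. Boas, Entire Functions, Academic Press, 1954.

\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for
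functions of the Laplace operator, and the geometry of complete Riemannian manifolds,
J. Differential Geom. 17 (1982), 15--53.

\bibitem{DE} J. Dard\'e and S. Ervedoza, On the reachable set for the one-dimensional heat equation,
arXiv:1609.02692.

\bibitem{DL} J. I. D\'iaz and J.-L. Lions, On the approximate controllability of Stackelberg--Nash
strategies, in: Ocean Circulation and Pollution Control, Springer, 2004, 17--27.

\bibitem{EZ} S. Ervedoza and E. Zuazua, Sharp observability estimates for heat equations,
Arch. Ration. Mech. Anal. 202 (2011), 975--1017.

\bibitem{HO} A. Hartmann and M.-A. Orsoni, Separation of singularities for the Bergman space and
application to control theory, arXiv:2104.05268.

\bibitem{Kannai} Y. Kannai, Off diagonal short time asymptotics for fundamental solutions of
diffusion equations, Comm. Partial Differential Equations 2 (1977), 781--830.

\bibitem{Lin} F.-H. Lin, A uniqueness theorem for parabolic equations, Comm. Pure Appl. Math. 43
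(1990), 127--136.

\bibitem{MZ} S. Micu and E. Zuazua, On the regularity of null-controls of the linear 1-d heat
equation, C. R. Math. Acad. Sci. Paris 349 (2011), 673--677.

\bibitem{Miller} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the
heat equation in small time, J. Differential Equations 204 (2004), 202--226.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of
semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 477--499.

\bibitem{Ralston} J. Ralston, Gaussian beams and the propagation of singularities, in: Studies in
Partial Differential Equations, MAA Stud. Math. 23, 1982, 206--248.

\bibitem{Ramos} A. M. Ramos, Nash equilibria strategies and equivalent single-objective optimization
problems. The case of linear partial differential equations, arXiv:1908.11858.

\bibitem{RGP} A. M. Ramos, R. Glowinski and J. P\'eriaux, Nash equilibria for the multiobjective
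control of linear partial differential equations, J. Optim. Theory Appl. 112 (2002), 457--498.

\bibitem{SW} A. Strohmaier and A. Waters, Analytic properties of heat equation solutions and
reachable sets, arXiv:2006.05762.

\bibitem{Titchmarsh} E. C. Titchmarsh, The Theory of Functions, 2nd ed., Oxford University Press,
1939.

\bibitem{WYY} L. Wang, D. Yang and Z. Yu, A game problem for heat equation, arXiv:1802.08412.

\end{thebibliography}

\end{document}
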